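# Rigidity and undecidability of nonlinear augmentation rules for Mixed Integer Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised learning on mixed-integer linear programs (MILPs) relies on valid augmentation rules, which turn every instance into an equivalent one. Bouaneni et al. (2026) classified the rules that are affine in the instance data. We ask what more a rule can do if it depends nonlinearly on the instance, as a learned rule would. On the integer variables it gains nothing: for programs with $n\ge2$ variables, at least $n+2$ constraints and a bounded relaxation, every continuous valid rule acts through one fixed unimodular affine map. This fails for one variable and for unbounded relaxations. On the constraints it gains a great deal. Analytic rules for pure integer programs must keep a multiple of every row, but quadratic rules can already append cutting planes. No checkable classification covers polynomial rules: validity is undecidable for quadratic rules with nine integer variables, and for cubic rules with a single integer variable.

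## 1 Introduction

Mixed-integer linear programs describe a wide range of planning and design problems, and learned components increasingly help to solve them. Solver labels are expensive, so several methods create training data by rewriting instances into equivalent ones (Lin et al., 2024; Bouaneni et al., 2026). It is therefore useful to know which rewritings exist.

Bouaneni et al. answer this for rules whose output is an affine function of the input coefficients. Such a rule is valid exactly when it applies a fixed change of variables, rescales the constraints and appends redundant ones. Many operations of interest are not affine, however. Basis reduction chooses a unimodular matrix to suit the instance, cutting planes tighten the relaxation, and a learned augmentation is a neural network. *What can a valid rule do if it only has to be continuous, or polynomial?*

Unimodular maps form a discrete set, so one might expect continuity to fix the change of variables at once. But a rule outputs only coefficients, and the change of variables that justifies them need not vary continuously. Feasible sets jump, and a rule can switch a row off by multiplying it by a vanishing factor. With one variable, this lets a continuous rule translate every bounded feasible set to a canonical position. We show that such behavior stops at two variables.

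We prove the following.

- On instances with a bounded relaxation, a continuous valid rule relabels the integer assignments by one fixed unimodular affine map and preserves their objective values up to a common constant (Theorem 4.1).
- For pure integer programs, an analytic valid rule consists of a fixed substitution, a row scaling and appended valid inequalities (Theorem 4.2). Degree two suffices to append any strictly valid inequality at a given instance (Proposition 4.3).
- Validity is undecidable from degree two onward, and from degree three even with one integer variable (Theorem 4.4). For bounded pure integer programs we identify its difficulty in each dimension $n\ge2$ (Theorem 4.5).

## 2 Related work

**Augmentations of optimization problems.** Lin et al. (2024) use variable shifts to train branching policies, and Qian & Morris (2025) design augmentations for linear and quadratic programs. The closest work is Theorem 4.3 of Bouaneni et al. (2026), whose definitions we adopt. Its proof eliminates the terms of a general affine map one by one. A continuous rule has no such expansion, and our argument is topological. We know of no earlier structure theorem for nonlinear rules.

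**Learned views and canonical forms.** Networks have been trained to produce augmented views (Tamkin et al., 2021) and unimodular changes of lattice basis (Marchetti et al., 2025). Dym et al. (2024) show that several group actions admit no continuous canonicalization. There the output stays in the orbit of the input. Our rules may output any formulation of an equivalent problem, with any fixed number of rows.

**Verifying reformulations.** Robbins et al. (2026) and Bai et al. (2026) certify machine-generated MILP reformulations. Our results limit what can be decided when the claim is affine equivalence for every instance. Jeroslow (1973) derived the undecidability of quadratically constrained integer programming from Hilbert's tenth problem. Our quadratic reduction is in that tradition, but it must tolerate perturbed coefficients. Our cubic reduction must simulate nine integer unknowns with one integer variable. Both linearize monomials in the manner of Sherali & Adams (1990), and the second borrows the parity idea of Cai et al. (1992).

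## 3 Preliminaries

### 3.1 Background and notation

Fix $1\le k\le n$ and let $\mathbb V=\mathbb R^{n-k}\times\mathbb Z^k$. Subscripts $\mathrm C$ and $\mathrm I$ select the continuous and integer coordinates or columns. An instance $M=(A,b,c)\in\mathcal M_m=\mathbb R^{m\times n}\times\mathbb R^m\times\mathbb R^n$ asks to minimize $c^\top x$ over
$$F(M)=P(M)\cap\mathbb V,\qquad P(M)=\{x\in\mathbb R^n: Ax\le b\}.$$
Row $p$ of $A$ is $a_p^\top$.

**Definition 3.1 (Compact instances).** An instance is *compact* if $Ad\le0$ implies $d=0$. The compact instances form an open set $\mathcal K_m\subset\mathcal M_m$.

A feasible instance is compact exactly when its relaxation $P(M)$ is bounded.

**Definition 3.2 (Slices).** The *slice* over $z\in\mathbb Z^k$ is $\{x\in F(M):x_{\mathrm I}=z\}$. We write $J_M(z)$ for the set of objective values on this slice, and $Z(M)$ for the set of $z$ whose slice is nonempty.

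For compact $M$, the set $Z(M)$ is finite and each nonempty $J_M(z)$ is a compact interval.

### 3.2 Nonlinear augmentation rules

**Definition 3.3 (Equivalence and validity; Bouaneni et al., 2026).** A *witness* from $M$ to $M'=(A',b',c')$ is an affine bijection $\varphi$ of $\mathbb R^n$ together with $\gamma\in\mathbb R$, such that $\varphi(F(M))=F(M')$ and $c'^\top\varphi(x)=c^\top x+\gamma$ on $F(M)$. A rule $\Phi:\mathcal M_m\to\mathcal M_{m'}$ has *shape* $m\to m'$. It is *valid* if there is a witness from $M$ to $\Phi(M)$ for every $M$.

A rule is *valid on $\mathcal K_m$* if this holds for every compact $M$. Such a rule only needs to be defined on $\mathcal K_m$. We call a rule continuous, real-analytic, or polynomial of degree at most $d$ if its components are such functions of $(A,b,c)$.

The *substitution* $\mathsf S(T,q)$ sends $(A,b,c)$ to $(AT,b-Aq,T^\top c)$. When $k=n$, $T\in\mathrm{GL}_n(\mathbb Z)$ and $q\in\mathbb Z^n$, it is valid with witness $x\mapsto T^{-1}(x-q)$.

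## 4 Main results

We first describe how a valid rule acts on the variables, then how it acts on the constraints, and finally whether validity can be checked. All proofs are in Appendix A.

### 4.1 Continuous augmentation rules

**Theorem 4.1 (Rigidity).** *Let $n\ge2$ and $m\ge n+2$, and let $\Phi$ be continuous and valid on $\mathcal K_m$. There is a single map $\psi(z)=Uz+r$, with $U\in\mathrm{GL}_k(\mathbb Z)$ and $r\in\mathbb Z^k$, such that every $M\in\mathcal K_m$ satisfies, for some $\gamma(M)\in\mathbb R$,*
$$J_{\Phi(M)}(\psi(z))=J_M(z)+\gamma(M)\qquad\text{for all }z\in\mathbb Z^k.$$
*In particular $Z(\Phi(M))=\psi(Z(M))$. In a jointly continuous family of such rules with a path-connected parameter space, $\psi$ does not depend on the parameter.*

For $k=n$ this is a characterization. A continuous rule is valid on $\mathcal K_m$ if and only if it is a fixed valid substitution followed by a rule whose witness can always be taken to be the identity.

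A continuous network that always outputs an equivalent instance therefore cannot adapt its change of integer variables to the instance, or to a Gaussian noise input. In particular, it cannot compute a canonical formulation, since instances with different sets $Z(M)$ keep different feasible sets.

### 4.2 Analytic augmentation rules

**Theorem 4.2 (Analytic rules).** *Let $k=n\ge2$ and $m\ge n+2$, and let $\Phi$ be real-analytic and valid on $\mathcal K_m$. Then $\Phi=\Psi\circ\mathsf S(T,q)$ for a fixed valid substitution. Up to a fixed order of the rows, $\Psi(M)$ has objective $c$, the constraints*
$$\theta_p(M)\,a_p^\top x\le\theta_p(M)\,b_p\qquad(p=1,\dots,m),$$
*and $m'-m$ further inequalities that hold on $F(M)$. Each $\theta_p$ is analytic, nonnegative on feasible instances and nonzero almost everywhere. Conversely, every rule of this form with positive $\theta_p$ is valid on $\mathcal K_m$.*

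So an analytic rule cannot reduce the number of rows, and it weakens the relaxation on at most a null set of feasible compact instances. If $m'=m$, it only substitutes and rescales.

The appended rows are where nonlinear rules gain power. Those of a valid affine rule are redundant for the relaxation.

**Proposition 4.3 (Cuts).** *Let $M_0$ be compact, and suppose that $\alpha^\top x<\beta$ on $F(M_0)$. There is a valid quadratic rule that only appends one row, and at $M_0$ this row is $\alpha^\top x\le\beta$.*

For example, a quadratic rule can reduce the additive integrality gap of any given feasible compact instance below any $\varepsilon>0$, while remaining valid on all instances.

### 4.3 Deciding validity

Here rules are given as lists of polynomials with rational coefficients, and $m$ is part of the input. Validity is decidable for affine rules by the classification of Bouaneni et al. It is also decidable without integer variables, where it is a first-order statement over the reals (Tarski, 1951). Both cases are at the boundary of decidability.

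**Theorem 4.4 (Undecidability).** *No algorithm decides validity for either of the following classes:*

1. *quadratic rules of shape $m\to m+1$ with $n=k=9$;*
2. *cubic rules of shape $m\to m$ with $n=19$ and $k=1$.*

*The same holds for validity on $\mathcal K_m$.*

For pure integer programs, rigidity gives a matching upper bound. Let $\mathsf D_n$ be the following problem: given $f_1,\dots,f_s\in\mathbb Z[x_1,\dots,x_n]$, decide whether some $z\in\mathbb Z^n$ satisfies $f_l(z)\ge0$ for all $l$.

**Theorem 4.5 (Diophantine equivalence).** *Fix $k=n\ge2$ and consider rules with $m\ge n+2$. Deciding validity on $\mathcal K_m$ is Turing equivalent to $\mathsf D_n$, both for quadratic rules and for polynomial rules of arbitrary degree.*

With two variables, checking a quadratic rule is thus already at least as hard as deciding whether a plane curve has an integer point.

## 5 Evaluation of the hypotheses

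We test the assumptions of Theorem 4.1 by removing three of them in turn.

**One variable.** Let $n=k=1$. We construct a continuous rule on $\mathcal K_m$ with feasible set $\{1,\dots,N(M)\}$, where $N(M)=|F(M)|$. The sets $\{N\le j\}$ are open by Lemma A.1.

For a set $E$ of rows, consider the instances where the coefficients $a_p$, $p\in E$, are nonzero and take both signs. Let $\ell_E$ be the length of the interval defined by these rows, or $0$ if that interval is empty. Among these instances define the open sets
$$O_{E,j}=\{N\le j,\ |\ell_E-j|<2\},\qquad j\ge1.$$
Let $\theta_{E,j}$ and $\theta_0$ be continuous functions into $[0,1]$ that are positive exactly on $O_{E,j}$ and on $\{N=0\}$, respectively. The rule keeps $c$ and outputs the rows $x\ge1$ and $\theta_0x\le0$. For each $E$ and each residue $\rho$ modulo $4$, it also outputs
$$\sum_{j\equiv\rho}2^{-j}\theta_{E,j}(M)\,(x-j)\le0.$$
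The coefficient series converge uniformly, and each sum has at most one nonzero term. Every resulting bound $x\le j$ has $j\ge N(M)$. For feasible $M$, the bound $j=N(M)$ occurs, with $E=\{p:a_p\ne0\}$. The rule is therefore valid, and its witness is a translation that depends on the instance.

**Unbounded relaxations.** Let $\theta(M)=\max(0,-\max_pA_{p,n})$, and append the rows $\theta Ax\le\theta(b+Ae_n)$. If $\theta>0$, they imply the original rows and the feasible set becomes $F(M)+e_n$. Otherwise the feasible set is unchanged, and this case includes all compact instances. The rule is continuous and valid, but no single $\psi$ serves all instances.

**Almost sure validity.** The continuous rule $M\mapsto(|b_1|A,\ |b_1|b-\max(b_1,0)Ae_n,\ c)$ gives an equivalent instance whenever $b_1\ne0$, and uses two different shifts. Validity on every compact instance is therefore needed.

## 6 Conclusion

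The two parts of the affine classification behave differently for nonlinear rules. Continuity alone keeps the change of integer variables fixed. The constraints gain cutting planes at degree two, where validity also becomes undecidable.

For mixed programs, we describe the action on integer assignments and objective values. We do not classify the action on the continuous variables, and Theorem 4.2 is limited to pure integer programs. We also leave open whether validity of quadratic rules with one integer variable is decidable.

### AI use statement

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## References

- H. Bai, W. Zhu, Q. Hu and C. Chen. RPX: Certifying agent-generated MILP reformulations at scale. arXiv:2611.15035, 2026.
- O. Bouaneni, M. Le Bail, C. Elliker, M. Jenny and S. Vanier. Reformulation-contrastive learning for mixed integer programs. arXiv:2610.00730, 2026.
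- J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
- N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- R. G. Jeroslow. There cannot be any algorithm for integer programming with quadratic constraints. *Operations Research* 21, 1973.
- J. P. Jones. Universal Diophantine equation. *Journal of Symbolic Logic* 47, 1982.
- J. Lin, M. Xu, Z. Xiong and H. Wang. CAMBranch: Contrastive learning with augmented MILPs for branching. *ICLR*, 2024.
- G. L. Marchetti, G. Cesa, P. Kumar and A. Behboodi. Neural lattice reduction: A self-supervised geometric deep learning approach. *TMLR*, 2025.
- C. Qian and C. Morris. Principled data augmentation for learning to solve quadratic programming problems. *NeurIPS*, 2025.
- H. Robbins, C. Lawless, M. Udell and E. Vitercik. FLARE: Verifying MILP reformulations with LLM-based theorem proving. arXiv:2608.25220, 2026.
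- H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* 3, 1990.
- W. Sierpiński. Un théorème sur les continus. *Tôhoku Mathematical Journal* 13, 1918.
- A. Tamkin, M. Wu and N. Goodman. Viewmaker networks: Learning views for unsupervised representation learning. *ICLR*, 2021.
- A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

## A Omitted proofs

### A.1 Preliminaries

**Lemma A.1 (Limits of feasible points).** *Let $M_j\to M$ and $x_j\in F(M_j)$. Suppose either that $M$ is compact, or that $F(M)$ is nonempty and bounded and all $x_j$ have the same integer part. Then $(x_j)$ is bounded and its limit points lie in $F(M)$.*

*Proof.* If the sequence is unbounded, a subsequence of $x_j/\|x_j\|$ tends to some $d\ne0$ with $Ad\le0$. This contradicts compactness in the first case. In the second case $d_{\mathrm I}=0$, so $F(M)$ contains a ray, again a contradiction. Limit points are feasible because $\mathbb V$ is closed. ∎

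In particular, $Z(\tilde M)\subseteq Z(M)$ for all $\tilde M$ close enough to a compact instance $M$.

**Lemma A.2 (Constant count).** *Let $(M_t)_{t\in[0,1]}$ be a continuous path of instances with nonempty bounded feasible sets. If $|Z(M_t)|$ is constant, then so is $Z(M_t)$.*

*Proof.* For each $Y\subset\mathbb Z^k$ of that cardinality, the set $\{t:Y\subseteq Z(M_t)\}$ is closed by Lemma A.1. These countably many sets are disjoint and cover $[0,1]$. By the theorem of Sierpiński (1918), a cover of $[0,1]$ by countably many disjoint closed sets has only one nonempty member. ∎

**Lemma A.3 (Connectedness).** *For $m\ge n+2$, the matrices of compact instances form a path-connected set.*

*Proof.* By Stiemke's theorem of the alternative, they are the matrices of rank $n$ with $\lambda^\top A=0$ for some $\lambda>0$. Continuously rescaling the rows reduces to $\lambda=\mathbf 1$. The injective linear maps from $\mathbb R^n$ to $\mathbf 1^\perp$ form a path-connected set because $m-1>n$. ∎

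### A.2 Proof of Theorem 4.1

All input instances in this section are compact. Primes denote objects attached to $\Phi(M)$, such as $F'$, $Z'$, $J'$ and $c'$. The nonempty slices are the connected components of the feasible set. Each witness therefore induces a bijection $\sigma:Z\to Z'$ with
$$J'(\sigma(z))=J(z)+\gamma.\tag{1}$$
Thus $F'$ is bounded, $|Z'|=|Z|$, and the intervals of $M$ and $\Phi(M)$ have the same total length.

**Lemma A.4 (Labels).** *If $(A,b,c)$ is feasible and $b\le\tilde b$, then $Z'(A,b,c)\subseteq Z'(A,\tilde b,c)$. Moreover, there is a map $\psi:\mathbb Z^k\to\mathbb Z^k$ with $\psi(Z(M))\subseteq Z'(M)$ for all $M$.*

*Proof.* Along the segment from $b$ to $\tilde b$, the finite set $Z$ grows, and each of its points has a first time of membership. From one such time up to, but excluding, the next, $Z$ is constant. So is $Z'$, by Lemma A.2. By Lemma A.1, $Z'$ loses no point when the next time is reached. This proves the first claim.

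Fix $z\in\mathbb Z^k$. The instances $(A,Ax,c)$ with $x_{\mathrm I}=z$ have feasible set $\{x\}$, and they form a path-connected family by Lemma A.3. By Lemma A.2 they share the same singleton $Z'$, which we call $\{\psi(z)\}$. If $x\in F(A,b,c)$, then $Ax\le b$, so the first claim gives $\psi(x_{\mathrm I})\in Z'(A,b,c)$. ∎

Lemma A.2, applied to the images of a fixed instance $(A,Ax,c)$, also shows that $\psi$ is constant along a jointly continuous path of rules.

So far $\psi$ need not be injective. In the first example of Section 5 it is constant. Call a feasible instance *aligned* if some witness induces $\sigma=\psi|_{Z(M)}$. We show that enough instances are aligned, treating pure and mixed programs separately.

**Lemma A.5 (Pure programs).** *Let $k=n\ge2$. Suppose that $c$ and each row of $A$ have entries that are linearly independent over $\mathbb Q$. Then every feasible $(A,b,c)$ is aligned.*

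*Proof.* Fix $A$ and $c$, and let $\mathcal U$ be the set of $b$ for which $F(b)$ affinely spans $\mathbb R^n$. It is nonempty and closed under increasing $b$, hence path-connected. For $b\in\mathcal U$, choose a witness $\varphi_b(x)=L_bx+r_b$.

*The linear part is constant.* Since $F(b)$ spans, $L_b$ is rational and $c'(b)=L_b^{-\top}c$. The continuous function $c'$ thus takes countably many values on $\mathcal U$, so it is constant there. The independence of the entries of $c$ then forces all $L_b$ to equal one matrix $L$.

*The translation is constant.* Suppose that $b\in\mathcal U$, $b\le\tilde b$ and $|F(\tilde b)\setminus F(b)|\le1$. Lemma A.4 gives
$$F(b)+\delta\subseteq F(\tilde b),\qquad\delta=L^{-1}(r_b-r_{\tilde b}).$$
If $\delta\ne0$, then $F(b)$ meets at least two lines parallel to $\delta$, because it spans and $n\ge2$. On each such line, adding $\delta$ to the last point of $F(b)$ gives a point of $F(\tilde b)\setminus F(b)$. This is a contradiction, so $\delta=0$.

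Each $a_p^\top$ is injective on $\mathbb Z^n$, so raising one coordinate of $b$ adds points one at a time. Any two elements of $\mathcal U$ therefore reach a common upper bound through finitely many steps of the above kind. Hence all $\varphi_b$ equal one map $\varphi$.

*This map extends $\psi$.* Fix $z\in\mathbb Z^n$ and put $y=\varphi^{-1}(\psi(z))$. By Lemma A.4, $Ay\le b$ for every $b\in\mathcal U$ with $b\ge Az$. For each $p$ we can choose such a $b$ with $b_p=a_p^\top z$, by making the other coordinates large. So $A(y-z)\le0$, and $y=z$.

*The remaining right-hand sides.* For any feasible $b$, we have $\varphi(F(b))\subseteq F'(b)$, with equality by counting. For $z,\tilde z\in F(b)$, the number $c'(b)^\top(\varphi(z)-\varphi(\tilde z))$ lies in the countable set $c^\top\mathbb Z^n$, by (1). It therefore stays constant as $b$ increases into $\mathcal U$, where it equals $c^\top(z-\tilde z)$. So $\varphi$ is a witness at $b$. ∎

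Call a feasible instance *strict* if every nonempty slice contains a point with $Ax<b$. Such points are then dense in each slice, and each stays feasible under small perturbations. Together with Lemma A.1, this shows that near a strict instance all instances are strict, $Z$ is constant, and the intervals vary continuously.

**Lemma A.6 (Mixed programs).** *Let $k<n$. Every strict instance is a limit of aligned instances.*

*Proof.* We make three arbitrarily small perturbations, and then follow one slice as the relaxation shrinks toward it.

*Degenerate slices.* First arrange that $c_{\mathrm C}\ne0$ and that any $n-k$ rows of $A_{\mathrm C}$ are independent. Then, for any right-hand side, a nonempty slice without a strictly feasible point is a single point. Indeed, the theorem of the alternative gives a nonzero $\lambda\ge0$ with $\lambda^\top A_{\mathrm C}=0$, supported on rows that are tight throughout the slice. These rows of $A_{\mathrm C}$ are dependent. There are thus more than $n-k$ of them, and they determine $x_{\mathrm C}$.

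*Separating the intervals.* By linear programming duality, the length of any nonempty $J(z)$ has the form $\nu^\top(b-A_{\mathrm I}z)$. Here $\nu$ is the sum of a vertex of $\{\lambda\ge0:A_{\mathrm C}^\top\lambda=c_{\mathrm C}\}$ and a vertex of $\{\lambda\ge0:A_{\mathrm C}^\top\lambda=-c_{\mathrm C}\}$. There are finitely many such $\nu$. All are nonzero and satisfy $\nu^\top A_{\mathrm C}=0$. Perturb $A_{\mathrm I}$ so that $\nu^\top A_{\mathrm I}(z_0-z)\ne0$ for all these $\nu$ and all distinct $z_0,z\in Z(M)$.

For each $z_0\in Z(M)$, choose a strictly feasible $x$ over $z_0$ and set
$$M_t=(A,\ Ax+t(b-Ax),\ c),\qquad0<t\le1.$$
Write $J_t$ for the intervals of $M_t$. By duality, each is continuous in $t$ where it is nonempty. Since $P(M_t)=x+t(P(M)-x)$, the length of $J_t(z_0)$ is proportional to $t$ and positive. For $z\ne z_0$, a nonempty $J_t(z)$ has length
$$\nu^\top A_{\mathrm I}(z_0-z)+t\,\nu^\top(b-Ax)$$
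for one of the vectors $\nu$. The constant term is nonzero, so the two lengths agree for only finitely many $t$.

Changing $c_{\mathrm I}$ by $\delta$ preserves all lengths and moves $J_t(z)$ relative to $J_t(z_0)$ by $\delta^\top(z-z_0)$. Choosing $c_{\mathrm I}$ outside finitely many hyperplanes therefore ensures, for every $z_0$ and its path,
$$J_t(z)\ne J_t(z_0)\qquad(z\ne z_0,\ 0<t\le1).\tag{2}$$

*Following a slice.* Fix one witness for $M$, and fix $z_0$. Choose witnesses for all $M_t$, using the fixed one at $t=1$, and let $(\sigma_t,\gamma_t)$ be as in (1). We claim that $\sigma_t(z_0)$ is locally constant in $t$.

Let $t_j\to t>0$. The sets $Z(M_{t_j})$ and $Z'(M_{t_j})$ lie in the finite sets $Z(M)$ and $Z'(M)$. Along a subsequence, $\sigma_{t_j}$ is therefore one fixed injection $\sigma$, with domain $Y\subseteq Z(M_t)$. By Lemma A.1 the numbers $\gamma_{t_j}$ are bounded, so we may assume that they tend to some $\gamma$. The same lemma gives
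$$J'_t(\sigma(z))\supseteq J_t(z)+\gamma\qquad(z\in Y).\tag{3}$$

If $J_t(z)$ has positive length, then its slice has a strictly feasible point, so $z\in Y$. The right sides of (3) thus account for the whole total length of the intervals of $\Phi(M_t)$. Hence all inclusions in (3) are equalities, and the remaining intervals of $\Phi(M_t)$ have length zero.

The intervals of positive length form a finite nonempty family. We have just shown that the family of $\Phi(M_t)$ is that of $M_t$ translated by $\gamma$. By (1) it is also that of $M_t$ translated by $\gamma_t$, so $\gamma=\gamma_t$. Consequently $J_t(\sigma_t^{-1}\sigma(z_0))=J_t(z_0)$, and (2) yields $\sigma(z_0)=\sigma_t(z_0)$. Every sequence $t_j\to t$ has such a subsequence, which proves the claim.

For small $t$ we have $Z(M_t)=\{z_0\}$, so $\sigma_t(z_0)=\psi(z_0)$ by Lemma A.4. Therefore $\sigma_1(z_0)=\psi(z_0)$. This holds for every $z_0$, so $M$ is aligned. ∎

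**Passing to all instances.** The identity in Theorem 4.1 is trivial for infeasible $M$, so let $M$ be feasible. For small $\varepsilon>0$, the instance $(A,b+\varepsilon\mathbf 1,c)$ is strict and has the same set $Z$. Its intervals tend to those of $M$ as $\varepsilon\to0$. Lemmas A.5 and A.6 thus give strict aligned instances $M_j\to M$ with $Z(M_j)=Z(M)$ and $J_{M_j}(z)\to J_M(z)$.

In particular, $\psi$ is injective on $Z(M)$, and counting gives $Z'(M)=\psi(Z(M))$. As in (3), there is a $\gamma$ with $J'_M(\psi(z))\supseteq J_M(z)+\gamma$ for all $z\in Z(M)$. The total lengths agree, so these inclusions are equalities.

**The form of $\psi$.** A witness for $M_j$ maps a slice of dimension $n-k$ into a slice. Its integer coordinates therefore depend only on $x_{\mathrm I}$, so $\psi$ agrees on $Z(M)$ with an affine bijection of $\mathbb R^k$. Since $Z(M)$ can contain any given finite set, $\psi$ is the restriction of a single affine bijection.

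Any $z'\in\mathbb Z^k$ then lies in the convex hull of $\psi(Z(M))=Z'(M)$ for a suitable $M$. By convexity of the relaxation, $z'\in Z'(M)$. Hence $\psi(\mathbb Z^k)=\mathbb Z^k$, and $\psi$ has the stated form. ∎

### A.3 Proof of Theorem 4.2

**Sufficiency.** With positive factors, $\Psi$ preserves the feasible set and the objective.

**Necessity.** Write the map of Theorem 4.1 as $\psi(z)=T^{-1}(z-q)$, and put $\Psi=\Phi\circ\mathsf S(T,q)^{-1}$. Then $F(\Psi(M))=F(M)$. The objectives agree whenever $F(M)$ spans, and hence on a nonempty open set. By analyticity and Lemma A.3, they agree everywhere.

We use twice that if a finite product of analytic functions vanishes on a nonempty open subset of a connected manifold, then one factor vanishes identically. Ignore the rows of $\Psi$ that are identically zero, and denote the others by $(a_i'(M),b_i'(M))$. Fix $p$.

*Each integer point selects a row.* For $z\in\mathbb Z^n$, the set
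$$\mathcal W_z=\{M\in\mathcal K_m:b_p=a_p^\top z\}$$
is a connected analytic manifold by Lemma A.3. Consider its nonempty open subset on which $z$ satisfies the other rows strictly. There $z$ is feasible, but becomes infeasible when $b_p$ is lowered by any amount. So some row of $\Psi(M)$ is tight at $z$, and the product of the slacks $b_i'-a_i'^\top z$ vanishes. Hence one row $i(z)$ is tight at $z$ throughout $\mathcal W_z$.

*One row is a multiple of row $p$.* Suppose that $H=\{x:a_p^\top x=b_p\}$ is a hyperplane spanned by its integer points. Then $M\in\mathcal W_z$ for all $z\in H\cap\mathbb Z^n$. Finitely many proper affine subspaces of $H$ cannot cover these points. So for some $i$, the points with $i(z)=i$ span $H$, and $(a_i'(M),b_i'(M))$ is a multiple of $(a_p,b_p)$.

Such instances are dense. Indeed, as $n\ge2$, any direction is a limit of directions of primitive integer vectors $g$ with $\|g\|\to\infty$. The hyperplanes $g^\top x\in\mathbb Z$ are spanned by integer points and have spacing $1/\|g\|$. It follows that
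$$\prod_i\big\|(a_i',b_i')\wedge(a_p,b_p)\big\|^2=0\qquad\text{on }\mathcal K_m,$$
so one factor, with index $i$, vanishes identically.

*The multiplier.* For this $i$, the identity $a'_{i,1}a_{p,2}=a'_{i,2}a_{p,1}$ shows that $a'_{i,1}$ vanishes on $\{a_{p,1}=0\}$. So $\theta_p=a'_{i,1}/a_{p,1}$ is analytic, and row $i$ equals $\theta_p\cdot(a_p,b_p)$. Since the row is not identically zero, $\theta_p\ne0$ almost everywhere, and distinct $p$ give distinct rows.

If $M$ is feasible, raising $b_p$ slightly gives a feasible point with positive slack in row $p$. This forces $\theta_p\ge0$ there, and hence at $M$ by continuity. All remaining rows hold on $F(M)$ because $F(\Psi(M))=F(M)$. ∎

### A.4 Proof of Proposition 4.3

Write $M_0=(A_0,b_0,c_0)$. By compactness and Farkas' lemma, $\alpha=A_0^\top\lambda$ for some $\lambda\ge0$. Put $\delta=\lambda^\top b_0-\beta$. The inequality $\lambda^\top(b-Ax)>\delta$ holds on $F(M)$ for $M=M_0$. By Lemma A.1, it also holds whenever $\|M-M_0\|<\rho$, for some $\rho>0$. Append the row
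$$\lambda^\top Ax\le\lambda^\top b-\delta+|\delta|\rho^{-2}\|M-M_0\|^2.$$
Inside this ball it holds on $F(M)$ by the choice of $\rho$. Outside the ball it follows from $Ax\le b$. At $M_0$ it reads $\alpha^\top x\le\beta$. ∎

### A.5 Proof of Theorem 4.4

We use Matiyasevich's nine unknowns theorem, proved in Jones (1982): no algorithm decides whether an integer polynomial in nine variables has a zero in nonnegative integers.

Both reductions use parameters $w=(w_\alpha)_{|\alpha|\le D}$, indexed by monomials and with $w_0=1$. The *monomial system* in the variables $u$ is
$$w_\alpha u_i=w_{\alpha+e_i}\qquad(|\alpha|<D,\text{ all }i),\tag{4}$$
with each equation written as two inequalities. It holds exactly when $w_\alpha=u^\alpha$ for all $\alpha$. For a polynomial $f=\sum f_\alpha u^\alpha$, put $\langle f,w\rangle=\sum f_\alpha w_\alpha$.

In each reduction we build instances $M(w)$ with $c=0$ whose entries are affine in $w$. They form a rational affine subspace $\mathcal L\subset\mathcal M_m$. The function $Q(M)=\operatorname{dist}(M,\mathcal L)^2$ is then a computable quadratic polynomial with rational coefficients.

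**Quadratic rules.** We reduce from $\mathsf D_n$, for any $n=k$. Given $f_1,\dots,f_s$, let $d\ge2$ be an even bound on their degrees. Let $H\ge1$ be an integer bounding the sum of the absolute coefficients of each. The instance $M(w)$ consists of (4) with $u=x$ and $D=2d$, together with the rows
$$0^\top x\le\langle x^\beta f_l,w\rangle\qquad\big(1\le l\le s,\ \beta\in\{0,de_1,\dots,de_n\}\big).$$
Set $\varepsilon=1/(4(1+Hd))$ and $\eta=\varepsilon/(n+1)$. The rule appends the row
$$0^\top x\le Q(M)-\eta^2.$$
It fails to produce an equivalent instance exactly when $M$ is feasible and $\operatorname{dist}(M,\mathcal L)<\eta$.

If $z\in\mathbb Z^n$ satisfies all $f_l(z)\ge0$, then $w_\alpha=z^\alpha$ gives a feasible compact instance in $\mathcal L$, on which the rule fails.

Conversely, suppose that $\|M-M(w)\|<\eta$ and $x\in F(M)$. Put $X=\max(1,\|x\|_\infty)$. Then $x$ violates each row of $M(w)$ by at most $\varepsilon X$. Induction on $|\alpha|$ in (4) gives
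$$|w_{\beta+\alpha}-w_\beta x^\alpha|\le|\alpha|\,\varepsilon X^{|\alpha|}\qquad(|\alpha|+|\beta|\le D).$$
Choose $\beta\in\{0,de_1,\dots,de_n\}$ with $x^\beta=X^d$. Then $w_\beta\ge(1-d\varepsilon)X^d\ge X^d/2$, and
$$w_\beta f_l(x)\ \ge\ \langle x^\beta f_l,w\rangle-Hd\varepsilon X^d\ \ge\ -(1+Hd)\varepsilon X^d\ =\ -X^d/4.$$
So $f_l(x)\ge-1/2$. Since $f_l(x)$ is an integer, it is nonnegative.

The rule is therefore valid if the system has no integer solution, and it fails on a compact instance otherwise. The system $f\ge0$, $-f\ge0$, $x\ge0$ with $n=9$ proves the first part.

**Cubic rules.** Given an integer polynomial $f$ in nine variables, put
$$g(h)=f(h_1-3,\ h_2-h_1-1,\ \dots,\ h_9-h_8-1),$$
$$\mathcal H=\{h\in\mathbb R^9:\ h_1\ge3,\ \ h_{i+1}\ge h_i+1\ (1\le i\le8),\ \ g(h)=0\}.$$
Then $f$ has a nonnegative integer zero if and only if $\mathcal H$ has an integer point.

Let $d$ bound the degree of $g$, and let $H$ be the sum of its absolute coefficients. Define the polynomials
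$$W=(3+dH)(1+h_9)^d,\qquad R=2+Wh_9.$$
Suppose that $h\in\mathcal H$, $z\in\mathbb Z^9$ and $\|h-z\|_\infty<1/W$. The mean value theorem gives $|g(z)|<1$, so $g(z)=0$. Since $W\ge3$, the point $z$ also satisfies the linear conditions, and $z\in\mathcal H$.

For $h\in\mathcal H$, let $G_\pm(h)$ be the set of $(y,x)\in\mathbb R^9\times\mathbb Z$ satisfying
$$0\le x\le h_9,\qquad|y_i|+W|x-h_i|\le R,\qquad y_i\le R-1\qquad(1\le i\le9),$$
$$s^\top y\le1+9Rx\qquad\text{for all }s\in\{-1,1\}^9\text{ with }\textstyle\prod_is_i=\pm1.$$
These conditions amount to finitely many linear inequalities whose coefficients are polynomials in $h$. The row $y_i\le R-1$ affects the feasible set only when $h_i$ is close to an integer. The next lemma shows that the two parities can be told apart only when all nine of these rows do so.

**Lemma A.7 (Parity).** *If some $h_i$ is at distance at least $1/W$ from $\mathbb Z$, then an affine bijection maps $G_+(h)$ onto $G_-(h)$. If $h\in\mathbb Z^9$, then none does.*

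*Proof.* In the first case, $y_i\le R-1$ is redundant at every integer $x$. The reflection $y_i\mapsto-y_i$ then exchanges the two sets.

Now let $h\in\mathbb Z^9$. For $1\le x\le h_9$, the parity rows are redundant and both sets have the same slice, a box $B_x$. Its center is $-e_i/2$ if $x=h_i$, and $0$ if $x$ is none of the $h_i$.

At $x=0$, averaging the parity rows with a given value of $s_i$ yields $|y_i|\le1$, so the other rows are redundant. The two slices at $x=0$ are thus polytopes with $256$ facets each. They are distinct because their facet normals differ.

An affine bijection from $G_+$ to $G_-$ maps slices to slices. As these have dimension nine, the bijection has the form $(y,x)\mapsto(Ly+xv+v_0,\ \tau(x))$, where $\tau$ is an affine permutation of $\{0,\dots,h_9\}$. Counting facets gives $\tau(0)=0$, so $\tau$ is the identity.

The center of each box is therefore fixed. The boxes $B_1$ and $B_2$ give $v=v_0=0$, and $B_{h_i}$ gives $Le_i=e_i$. So the bijection is the identity, which is impossible at $x=0$. ∎

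Every nonempty slice of $G_\pm$ contains $[-\frac19,\frac19]^9$ and lies in $[-R,R]^9$. Dividing $y$ by $9R$ therefore maps $G_+$ onto a subset $\tilde G_+$ of $G_-$.

The instance $M(w)$ has variables $(u,y,x)\in\mathbb R^{18}\times\mathbb Z$ and two blocks of rows.

- The first block consists of (4), the conditions defining $\mathcal H$ written as rows with zero left-hand side, and the rows of $G_-$.
- The second block consists of the rows of $G_+$ with $y$ replaced by $9Ry$.

Every coefficient that is a polynomial $\pi(h)$ is replaced by $\langle\pi,w\rangle$, with $D$ large enough. The rule multiplies the rows of the second block by $Q(M)$ and changes nothing else. It is cubic and has shape $m\to m$.

Outside $\mathcal L$, the rule preserves the feasible set. On $\mathcal L$, it erases the second block. If the first block is infeasible, both instances are infeasible and hence equivalent. Otherwise $w_\alpha=h^\alpha$ for some $h\in\mathcal H$, the instance is compact, and
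$$F(M)=\{h\}\times\tilde G_+(h),\qquad F(\Phi(M))=\{h\}\times G_-(h).$$
Both sets have affine hull $\{h\}\times\mathbb R^{10}$, and $c=0$. So the instances are equivalent exactly when an affine bijection maps $G_+(h)$ onto $G_-(h)$.

If $\mathcal H$ has an integer point, Lemma A.7 gives a compact instance on which the rule fails. If it has none, every $h\in\mathcal H$ has a coordinate at distance at least $1/W$ from $\mathbb Z$, and the rule is valid. ∎

### A.6 Proof of Theorem 4.5

The first reduction in Section A.5 reduces $\mathsf D_n$ to validity of quadratic rules on $\mathcal K_m$. It remains to decide validity of a polynomial rule $\Phi$ on $\mathcal K_m$ using an oracle for $\mathsf D_n$.

**Finding the substitution.** Fix a rational matrix $A$ of a compact instance. For each $z\in\{0,e_1,\dots,e_n\}$, find a feasible point of the rational integer linear program $\Phi(A,Az,0)$, and reject if there is none. Let $\psi$ be the affine map that sends each $z$ to the point found.

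Reject unless $\psi(z)=T^{-1}(z-q)$ with $T\in\mathrm{GL}_n(\mathbb Z)$ and $q\in\mathbb Z^n$, and the objective of $\Phi$ is identically $T^\top c$. By Theorems 4.1 and 4.2, no rule that is valid on $\mathcal K_m$ is rejected, and for such a rule $\psi$ is the map of Theorem 4.1.

**Checking the feasible sets.** Let $E$ be the set of $z\in\mathbb R^n$ for which some $M\in\mathcal K_m$ satisfies exactly one of
$$z\in P(M),\qquad\psi(z)\in P(\Phi(M)).$$
A rule that was not rejected is valid on $\mathcal K_m$ if and only if $E\cap\mathbb Z^n=\emptyset$.

By effective quantifier elimination over the reals (Tarski, 1951), we can compute $E$ as a finite union of sets, each defined by finitely many conditions $f\ge0$ and $f>0$ with $f\in\mathbb Z[x_1,\dots,x_n]$. At integer points, $f>0$ is equivalent to $f-1\ge0$. Finitely many calls to $\mathsf D_n$ therefore decide validity. ∎
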